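# Exact error bounds for sparse classifiers at high confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constants of the L2 error of L1- and Slope-regularized estimators with a convex Lipschitz loss, such as the hinge, logistic or quantile loss. Up to a factor arbitrarily close to one, the error is at most
$$\frac{\sigma\sqrt{2k\log(p/k)}+\nu\sqrt{2\log(1/\delta)}}{\kappa\sqrt n}$$
with probability $1-\delta$. Here $k$ is the sparsity of the theoretical minimizer, $\kappa$ is a restricted curvature, and $\sigma^2$ and $\nu^2$ are the largest diagonal entry and the largest eigenvalue of the score covariance. This follows from a finite-sample inequality, for correlated sub-exponential designs and without a generative model, whenever $k=o(p)$ and $k\log(p/k)+\log(1/\delta)=o(n)$. One Slope estimator achieves it without knowing $k$, $\delta$ or $\sigma$. We prove a matching minimax lower bound for $\nu=\sigma$. We also obtain the exact minimax radius for the direction of a sparse logistic classifier with Gaussian design, at every fixed signal strength.

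## 1 Introduction

Sparse estimation is best understood for least squares. Bellec, Lecué and Tsybakov (2018) showed that the Lasso and Slope (Bogdan et al., 2015) reach the rate $(k/n)\log(p/k)$, with a tuning that does not depend on the confidence level. Feng and Zhang (2019) treated sorted concave penalties, and Lecué and Shang (2026) characterized the Lasso error in Gaussian models up to constants. The exact constant was found by Su and Candès (2016): for independent Gaussian features and Gaussian noise of variance $\sigma^2$, Slope attains the minimax squared error $2\sigma^2(k/n)\log(p/k)$ with probability tending to one. Guo et al. (2024) established this value for the minimax risk in expectation. The minimax dependence on the failure probability $\delta$ was studied, up to constants, by Ma, Verchand and Samworth (2024).

For classification the results are less precise. Our starting point is Theorem 1 of Dedieu (2018). For an $L$-Lipschitz loss, it bounds the error of an L1-regularized estimator by a multiple of
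$$\frac{LM}{\kappa}\sqrt{\frac{k\log(p/k)\,\log(2/\delta)}{n}}\tag{1}$$
plus a second term, where $LM$ is a sub-Gaussian parameter of the score. The estimator uses $k$, $\delta$ and $\|\beta^*\|_1$, and the theorem requires $p\le k^{3/2}$. Dedieu (2019) relaxes this last condition and keeps the term (1). Alquier, Cottet and Lecué (2019), Abramovich and Grinshtein (2019) and Chinot, Lecué and Lerasle (2020) reach the optimal rate, the last with exponential confidence even for heavy-tailed designs. None of these works identifies the constant. The closest to ours is Bellec and Kuchibhotla (2019), who give a first-order expansion of penalized estimators and an explicit constant for the logistic Lasso. They need a Lipschitz second derivative, which excludes the hinge and quantile losses. Their design is sub-Gaussian, their tuning uses $k$, and their failure probability decays polynomially.

**What this paper proves:** We replace (1) by the bound displayed in the abstract. Complexity and confidence are added rather than multiplied, each with the constant $\sqrt2$, and tail parameters are replaced by standard deviations. We show that no estimator can lower either constant. For the direction of the classifier, we show further that only the curvature transverse to $\beta^*$ matters. To our knowledge, these are the first exact minimax constants for sparse hinge and logistic classifiers, and the exact joint dependence on $k$ and $\delta$ was not known for any sparse regression model.

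Section 2 presents the assumptions. Section 3 states the main theorem and the three results behind it. Section 4 treats adaptation, the direction and the lower bounds. Proofs are in the appendices.

## 2 General assumptions with an L1 or Slope regularization

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\mathbb R^p\times\mathcal Y$. The theoretical loss is $\mathcal L(\beta)=\mathbb E[f(\langle x,\beta\rangle;y)-f(0;y)]$. We assume that it has a minimizer $\beta^*$ supported in a set $S$ of size $k$, with $1\le k<p$. Throughout, $\delta\in(0,1)$, $\epsilon\in(0,1/10]$, and $C$ denotes universal constants.

Write $|h|_{(1)}\ge|h|_{(2)}\ge\dots$ for the sorted absolute entries of $h$, and set
$$\lambda_j=\sqrt{2\log(p/j)},\qquad w_j=\lambda_j+3,\qquad |h|_w=\sum_{j=1}^pw_j|h|_{(j)}.$$
We study any solution $\hat\beta$ of the convex problem
$$\min_{\beta\in\mathcal C}\ F(\beta):=\frac1n\sum_{i=1}^nf(\langle x_i,\beta\rangle;y_i)+\frac{\eta}{\sqrt n}\,\Omega(\beta),\tag{2}$$
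where $\Omega(\beta)=w_k\|\beta\|_1$ (L1) or $\Omega(\beta)=|\beta|_w$ (Slope). The set $\mathcal C$ is any closed convex set containing $\beta^*$. It may be $\mathbb R^p$, or the L1 ball used by Dedieu (2018).

### 2.1 Lipschitz loss function

**Assumption 1.** Each $f(\cdot;y)$ is non-negative, convex and $L$-Lipschitz.

The hinge, logistic and quantile losses satisfy this with $L=1$. We fix a measurable subgradient $\partial f$ and define
$$\nabla\mathcal L(\beta)=\mathbb E[\partial f(\langle x,\beta\rangle;y)x],\qquad \psi=\partial f(\langle x,\beta^*\rangle;y),\qquad V=\mathbb E[\psi^2xx^T].$$

### 2.2 Sub-exponential design

**Assumption 2.** For every unit vector $u$, $\mathbb E\exp(|\langle x,u\rangle|/M)\le2$. The numbers $0<\sigma\le\nu$ satisfy $\max_jV_{jj}\le\sigma^2$ and $V\preceq\nu^2I$.

The features need not be centered or independent.

### 2.3 Regularity of the theoretical loss

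**Assumption 3.** For all $h$, $D(h):=\mathcal L(\beta^*+h)-\mathcal L(\beta^*)\le\frac K2\|h\|_2^2$.

Since $\mathcal L$ is $LM$-Lipschitz, it is enough to check this near $h=0$ and then enlarge $K$. No smoothness of $f$ itself is required. Convexity gives $\langle\mathbb E\psi x,h\rangle\le D(h)$, so Assumption 3 implies $\mathbb E\psi x=0$.

### 2.4 Restricted eigenvalue condition

Define
$$\Delta_1=\sqrt{2k\log(ep/k)}+3\sqrt k,\qquad \Delta_2=3\sqrt k+\frac\nu\sigma\sqrt{2\log(1/\delta)+12},$$
and let $\Delta=\Delta_1+\Delta_2$, $\rho=\Delta/\sqrt n$ and $B=4\Delta/\epsilon$.

**Assumption 4.** There are $\kappa,r_0>0$ such that $\langle\nabla\mathcal L(\beta^*+h),h\rangle\ge\kappa\|h\|_2^2$ whenever $\|h\|_2\le r_0$ and $|h|_w\le B\|h\|_2$.

This is a population form of the weighted restricted eigenvalue condition of Bellec, Lecué and Tsybakov (2018). It holds if $\nabla^2\mathcal L\succeq\kappa I$ within distance $r_0$ of $\beta^*$.

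### 2.5 Growth condition

**Assumption 5.** With $\Theta=\max(1,LM/\sigma,K/\kappa)$ and a sufficiently large universal constant $C_0$,
$$n\ge C_0\Theta^6\epsilon^{-18}\Delta^2\qquad\text{and}\qquad 2\sigma\rho\le\kappa r_0.$$

For fixed constants this reads $n\gtrsim k\log(ep/k)+\log(1/\delta)$. We have not optimized the powers of $\Theta$ and $\epsilon$.

Our assumptions and those of Dedieu (2018) are not nested. We drop the condition $p\le k^{3/2}$ and the almost sure bound on the design matrix. In exchange we use a cone that widens as $\epsilon$ decreases, and constants $M$ and $K$ that control all directions. These two constants affect only the required sample size.

## 3 Main results

**Theorem 1.** Let Assumptions 1–5 hold. With probability at least $1-\delta$, for both penalties and all $\eta\in[(1+3\epsilon)\sigma,(1+5\epsilon)\sigma]$, every solution of Problem (2) satisfies
$$\|\hat\beta-\beta^*\|_2\le r:=\frac{1+7\epsilon}{\kappa\sqrt n}\left(\sigma\sqrt{2k\log\frac{ep}k}+\nu\sqrt{2\log\frac1\delta+12}+6\sigma\sqrt k\right)$$
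and $|\hat\beta-\beta^*|_w\le Br$.

Neither estimator depends on $\delta$, and Slope does not depend on $k$.

For asymptotic statements, we say that a sequence of problems is in the *sparse regime* if:

- Assumptions 1–4 hold with fixed $L,M,K,\kappa,r_0,\epsilon$, and Assumption 4 holds without the cone restriction;
- $\sigma$ and $\nu$ take their smallest possible values, and $\sigma$ is bounded away from zero;
- $k/p\to0$ and $(k\log(p/k)+\log(1/\delta))/n\to0$.

In this regime Assumption 5 eventually holds, and $\sigma\rho=(1+o(1))\mathcal R$, where
$$\mathcal R=\frac{\sigma\sqrt{2k\log(p/k)}+\nu\sqrt{2\log(1/\delta)}}{\sqrt n}.$$
Dividing $\delta$ by a constant changes $\mathcal R$ only by a factor $1+o(1)$.

**Corollary 1.** In the sparse regime, with $\eta$ as in Theorem 1 and $\mathcal C$ of diameter $e^{o(n)}$,
$$\mathbb E\|\hat\beta-\beta^*\|_2^2\le(1+7\epsilon+o(1))^2\,\frac{2\sigma^2k\log(p/k)}{\kappa^2n}.$$

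To describe the proof, introduce the normalized score and the remainder of the linearized loss:
$$g=\frac1{\sqrt n}\sum_{i=1}^n\psi_ix_i,\qquad b(t)=f(\langle x,\beta^*\rangle+t;y)-f(\langle x,\beta^*\rangle;y)-\psi t.$$
The random function $b$ is convex, non-negative and $2L$-Lipschitz, and $b(0)=0$. Let $D_n(h)=n^{-1}\sum_ib_i(\langle x_i,h\rangle)$. Then $\mathbb ED_n(h)=D(h)$, and the empirical loss increases by $\langle g,h\rangle/\sqrt n+D_n(h)$ between $\beta^*$ and $\beta^*+h$. We also set
$$N(h)=\sum_{i=1}^{p-k}w_{k+i}|h_{S^c}|_{(i)},\qquad \mathcal H=\{h:\|h\|_2\le1,\ |h|_w\le B\}.$$

### 3.1 A supremum result

Gaussian concentration does not apply to $g$, and chaining loses constants. The next inequality replaces both. It only uses a Laplace transform on a bounded ball.

**Theorem 2.** Let $\gamma\in(0,1)$ and $a\ge0$. Let $0\preceq W\preceq\mu^2I$ with $W_{jj}\le1$ for all $j$. Suppose that a random vector $G\in\mathbb R^p$ satisfies
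$$\log\mathbb Ee^{\langle G,u\rangle}\le\tfrac12u^TWu+a\qquad\text{for }\|u\|_2\le\bar B:=B\sqrt{6/\gamma}.$$
Fix $s\in(0,B]$ and $t>0$. With probability at least $1-e^{-t}$, for all $h\in\mathcal H$,
$$(1-\gamma)|\langle G,h\rangle|\le N(h)+3\sqrt k+\frac{\mu^2s}2+\frac{t+a+5}s.$$

The proof, in Appendix B, combines the PAC-Bayes inequality (Catoni, 2007) with Maurey's random sparsification. Barron et al. (2008) used a related sampling argument to justify L1 penalties. Here the sparsification is Poisson, and its jump size depends on the rank of the coordinate. This produces the Slope weights with the right constant.

### 3.2 Cone condition

**Theorem 3.** Let Assumptions 1–3 and 5 hold. With probability at least $1-\delta/2$, for both penalties, all $\eta$ as in Theorem 1, all $\beta$ supported in $S$ and all $h\in\mathbb R^p$,
$$\langle g,h\rangle+\frac\eta\epsilon\Big\{\Omega(\beta+h)-\Omega(\beta+(1-\epsilon)h)\Big\}\ge\frac{\epsilon\sigma}2N(h)-(1+5\epsilon)\sigma\Delta\|h\|_2.$$

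The right-hand side is positive outside the cone of Assumption 4, which confines the error to that cone. The proof is in Appendix C.

### 3.3 Restricted strong convexity condition

**Theorem 4.** Let Assumptions 1–3 hold and $\rho\le\epsilon^2$. Let $\Theta$ be any number with $\Theta\ge\max(1,LM/\sigma)$, and let $0<r\le2\Theta\sigma\rho/K$. With probability at least $1-\delta/2$,
$$\sup_{h\in r\mathcal H}|D_n(h)-D(h)|\le C\Theta\sigma r\rho^{4/3}/\epsilon.$$

Contraction with the global constant $L$ gives a deviation of order $r\rho$, comparable to the curvature term $\kappa r^2$. The extra factor $\rho^{1/3}$ lets the empirical loss keep essentially all the curvature of $\mathcal L$, even when $f$ has kinks. The proof is in Appendix D.

### 3.4 Deriving Theorem 1 and Corollary 1

We localize by convexity, as in Chinot, Lecué and Lerasle (2020). We then compare the objective at two nearby points of the segment from $\beta^*$ to $\hat\beta$, since comparing with $\beta^*$ itself would lose a factor of two. Appendix E gives the details.

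## 4 Adaptation and exact optimality of Slope

### 4.1 A data-driven regularization parameter

We assume that an upper bound $M$ is known. Compute a Slope estimator $\tilde\beta$ on the first half of the sample, with $\eta=2LM$. On the second half $I_2$, define
$$Q(s)=\max_j\frac1{|I_2|}\sum_{i\in I_2}\min\left\{\partial f(\langle x_i,\tilde\beta\rangle;y_i)^2x_{ij}^2,\ \frac{30(LM)^4}{\epsilon s^2}\right\},\qquad \hat\sigma=\inf\{s>0:Q(s)\le s^2\}.$$
The *adaptive Slope estimator* solves Problem (2) on the whole sample, with $\mathcal C=\mathbb R^p$ and $\eta=(1+4\epsilon)\hat\sigma$.

**Corollary 2.** In the sparse regime, for large $n$, the adaptive Slope estimator satisfies $\|\hat\beta-\beta^*\|_2\le(1+7\epsilon+o(1))\mathcal R/\kappa$ with probability at least $1-\delta$.

### 4.2 Error bounds for the direction

A linear classifier depends only on the direction of its coefficient vector. Classification losses are often flattest along $\beta^*$, and the next theorem removes that direction from the curvature constant.

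**Theorem 5.** In the sparse regime, suppose that $\|\beta^*\|_2$ is bounded away from zero. Suppose also that $D(h)=\frac12h^THh+o(\|h\|_2^2)$ as $h\to0$, uniformly along the sequence, with $H$ symmetric. Let
$$\kappa_\perp=\min\{h^THh:\ \|h\|_2=1,\ h^TH\beta^*=0\}\ \ge\ \kappa.$$
For large $n$, with probability at least $1-\delta$, the adaptive Slope estimator satisfies
$$\left\|\frac{\hat\beta}{\|\hat\beta\|_2}-\frac{\beta^*}{\|\beta^*\|_2}\right\|_2\le(1+7\epsilon)\frac{\mathcal R}{\kappa_\perp\|\beta^*\|_2}.$$

Corollary 2 and Theorem 5 are proved in Appendix F.

### 4.3 Matching lower bounds

In this subsection $k\to\infty$, $k/p\to0$, $\delta$ is bounded away from one, and
$$\mathcal R_0:=\frac{\sqrt{2k\log(p/k)}+\sqrt{2\log(1/\delta)}}{\sqrt n}\to0.$$

**Definition 1.** A pair $(\sigma,\kappa)$ of positive numbers is *realizable* for $f$ if the following holds for some $c>0$ and some law of $(x_1,y)$ with $x_1$ real and bounded. Let $z\sim\mathcal N(0,c^2I_2)$ be independent of $(x_1,y)$. The theoretical loss for the features $(x_1,z)$ has a minimizer $(\beta_1^0,0,0)$, is $C^2$ near it, and has Hessian $\kappa I_3$ there. Moreover $\psi_0=\partial f(\beta^0_1x_1;y)$ satisfies $\mathbb E\psi_0^2x_1^2\le c^2\mathbb E\psi_0^2=\sigma^2$.

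**Example 1: Support vector machines.** Let $y$ be a uniform sign and $x_1=cy\xi$. Here $\xi$ is independent of $y$ and has a continuous density $\pi$ supported in $[-1,2]$, with $\mathbb P(\xi<1)=1/2$ and $\mathbb E[\xi;\xi<1]=0$. Then $\beta_1^0=1/c$, $\sigma^2=c^2/2$ and $\kappa=c^2\pi(1)$. Every pair is realizable.

**Example 2: Logistic loss.** Let $y$ and $x_1/c$ be independent uniform signs. Then $\beta_1^0=0$ and $\sigma^2=\kappa=c^2/4$.

**Example 3: Quantile regression.** Let $x_1/c$ be a uniform sign. Let $y$ be independent of it, with a bounded continuous density $\pi$ and $\alpha$-quantile zero. At level $\alpha$, we get $\beta_1^0=0$, $\sigma^2=c^2\alpha(1-\alpha)$ and $\kappa=c^2\pi(0)$. Every pair is realizable.

**Theorem 6.** Let $f$ satisfy Assumption 1, let $(\sigma,\kappa)$ be realizable, and let $\gamma\in(0,1/5)$. There are $M,K,r_0$ such that, for large $n$ and every estimator $\hat\beta$, some distribution with a $k$-sparse minimizer satisfies
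$$\mathbb P\Big(\|\hat\beta-\beta^*\|_2\ge(1-5\gamma)\frac\sigma\kappa\mathcal R_0\Big)>\delta.$$
This distribution obeys Assumptions 2–4, with $V\preceq(1+\gamma)^2\sigma^2I$ and curvature $(1-\gamma)^2\kappa$ in all directions.

The bound of Theorem 1 is therefore asymptotically exact in the minimax sense when $\nu=\sigma$, whatever the relative size of its two leading terms. For fixed $\nu>\sigma$ it is exact when $\log(1/\delta)=o(k\log(p/k))$. We do not claim that the coefficient $\nu$ is optimal in the remaining case.

Our last result concerns the logistic model $\mathbb P(y=1\mid x)=\varsigma(\langle x,\beta^*\rangle)$, with $\varsigma(t)=1/(1+e^{-t})$ and $x\sim\mathcal N(0,I_p)$. Rates for the direction in this model, without exact constants, are given by Hsu and Mazumdar (2024) and, under sparsity, by Matsumoto and Mazumdar (2025). Let $\mathcal I(R)=\mathbb E\varsigma'(RZ)$ with $Z\sim\mathcal N(0,1)$.

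**Theorem 7.** Fix $R>0$. Let $r^*$ be the infimum of the radii within which some estimator recovers $\beta^*/R$ with probability at least $1-\delta$, for all $k$-sparse $\beta^*$ of norm $R$. Then
$$r^*=(1+o(1))\,\frac{\sqrt{2k\log(p/k)}+\sqrt{2\log(1/\delta)}}{R\sqrt{n\,\mathcal I(R)}}.$$
The adaptive logistic Slope estimator attains this radius up to a factor $1+7\epsilon+o(1)$, without knowing $k$, $\delta$ or $R$.

For large $R$, the curvature $\kappa_\perp$ is of order $R^{-1}$ in this model, while $\kappa$ is at most of order $R^{-3}$. Theorem 5 thus gains a factor of order $R^2$ over a bound based on $\kappa$. Theorems 6 and 7 are proved in Appendix G.

## Appendix A: Preliminary results

We use three classical facts. Below, $\varepsilon_i$ are independent uniform signs and $P_n$ is the empirical measure.

- **Donsker–Varadhan.** For probability measures $Q,\Pi$ and $Q$-integrable $\phi$, $\int\phi\,dQ\le\mathrm{KL}(Q\|\Pi)+\log\int e^\phi d\Pi$.
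- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12, after rescaling). If $\phi_i$ is $\ell_i$-Lipschitz and $\phi_i(0)=0$, then $\mathbb E\sup_{t\in T}|\sum_i\varepsilon_i\phi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum_i\varepsilon_i\ell_it_i|$ for bounded $T\subset\mathbb R^n$.
- **Talagrand's inequality** (Bousquet, 2002). Let $Z=\sup_\phi|(P_n-P)\phi|$ over a separable class with $|\phi|\le A$ and $P\phi^2\le v^2$. With probability at least $1-e^{-t}$, $Z\le2\mathbb EZ+C(v\sqrt{t/n}+At/n)$.

**Lemma 1.** Let $X_i$ be independent copies of a centered variable $X$ with $|X|\le\Lambda|\langle x,u\rangle|$. If $\Lambda M\|u\|_2\le\sqrt n$, then
$$\log\mathbb E\exp\Big(n^{-1/2}\sum_iX_i\Big)\le\tfrac12\mathbb EX^2+(\Lambda M\|u\|_2)^3/\sqrt n.$$

**Proof.** Let $\vartheta=\Lambda M\|u\|_2/\sqrt n\le1$. In the series for $\mathbb Ee^{X/\sqrt n}$, the terms of order at least three sum to at most $\vartheta^3(\mathbb Ee^{|\langle x,u\rangle|/(M\|u\|_2)}-1)\le\vartheta^3$. Use $\log(1+t)\le t$ and independence. ∎

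The next lemma is a variant of an inequality of Bellec, Lecué and Tsybakov (2018).

**Lemma 2.** We have $w_1\le\Delta_1$. For all $h$, all $\beta$ supported in $S$ and both penalties,
$$N(h)\le|h|_w\le N(h)+\Delta_1\|h\|_2,\qquad \Omega(\beta+h)-\Omega(\beta)\ge N(h)-\Delta_1\|h\|_2.$$

**Proof.** Since $k!\ge(k/e)^k$, we have $(\sum_{j\le k}w_j^2)^{1/2}\le\Delta_1$. In particular $w_1\le\Delta_1$ and $\sqrt k\,w_k\le\Delta_1$. The bounds on $|h|_w$ follow from $|h|_{(k+i)}\le|h_{S^c}|_{(i)}\le|h|_{(i)}$ and Cauchy–Schwarz.

The norm $|\beta+h|_w$ is a maximum over assignments of weights to coordinates. Assign $w_1,\dots,w_k$ to $S$ in the order of $|\beta|$, and the other weights to $S^c$ in the order of $|h|$. The triangle and Cauchy–Schwarz inequalities give the claim for Slope. For L1, the difference is at least $w_k\|h_{S^c}\|_1-w_k\|h_S\|_1$, which gives the same bound. ∎

**Lemma 3.** For $\tau>0$ let $\ell_\tau=\min\{2L,(b(2\tau)+b(-2\tau))/\tau\}$. Every subgradient of $b$ on $[-\tau,\tau]$ is bounded in absolute value by $\ell_\tau$. For every unit vector $u$,
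$$\mathbb E[\ell_\tau^2\langle x,u\rangle^2]\le CL^{5/4}M^{1/2}(K\tau)^{3/4}.$$

**Proof.** The first claim follows from convexity and $b\ge0$. Let $Z=\langle x,u\rangle$ and $a>0$. On $\{|Z|>a\}$ we have $\tau\ell_\tau\le b(2\tau Z/a)+b(-2\tau Z/a)$. By Assumption 3, the right-hand side has mean at most $4K\tau^2/a^2$. Together with Assumption 2, this gives
$$\mathbb E[\ell_\tau;|Z|>a]\le4\min\{K\tau/a^2,\,Le^{-a/M}\}\le4(K\tau)^{3/4}L^{1/4}a^{-3/2}e^{-a/(4M)}.$$
Insert this in $\mathbb E\ell_\tau^2Z^2\le2L\int_0^\infty2a\,\mathbb E[\ell_\tau;|Z|>a]\,da$. ∎

## Appendix B: Proof of Theorem 2

**Step 1: the prior.** Define a law $\Pi$ as follows. Draw an integer $m\ge1$ with probability $2^{-m}$. Given $m$, draw independent Poisson counts $n_{j,l}$, for $j\le p$ and $l\in\mathbb Z\setminus\{0\}$, with means
$$\pi_{j,l}=m2^{-|l|}/k\quad(j\in S),\qquad \pi_{j,l}=m2^{-|l|}/p\quad(j\notin S).$$
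These means sum to at most $4m$. Put $U_j=\sum_ll\,n_{j,l}$ and
$$\phi=\langle G,U\rangle\mathbf 1\{\|U\|_2\le\bar B\}-\tfrac12U^TWU-a.$$
For each fixed $U$, $\mathbb Ee^\phi\le1$. By Fubini's theorem and Markov's inequality, $\int e^\phi d\Pi\le e^t$ with probability at least $1-e^{-t}$. On this event, for every $Q$ with $\mathbb E_Q\|U\|_2^2<\infty$,
$$\mathbb E_Q\big[\langle G,U\rangle;\|U\|_2\le\bar B\big]\le\tfrac12\mathbb E_QU^TWU+\mathrm{KL}(Q\|\Pi)+t+a.\tag{3}$$

**Step 2: the posterior.** Fix a non-zero $h\in\mathcal H$. Both $N$ and $\mathcal H$ are invariant under sign changes, so we may assume $G_jh_j\ge0$ for all $j$. Let $v=sh$.

For $j\in S$ set $l_j=1$. For $j\notin S$, let $i(j)$ be the rank of $|v_j|$ within $S^c$, and set $l_j=\lfloor\lambda_{k+i(j)}\rfloor+1$. Define
$$q_j=|v_j|/l_j,\qquad T=\|v_{S^c}\|_1+\sqrt k\|v\|_2.$$
Under $Q$, let $m=\lceil T/6\rceil$. For $v_j\ne0$, let the counts $n_{j,\operatorname{sign}(v_j)l_j}$ be independent Poisson with means $q_j$. Let all other counts vanish.

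The coordinates of $U$ are then independent, with means $v_j$ and variances $l_j|v_j|$. Therefore
$$\mathbb E_QU^TWU\le\mu^2s^2+\sum_jl_j|v_j|.\tag{4}$$

**Step 3: the divergence.** The divergence between Poisson laws of means $q$ and $\pi$ is $q(\log(q/\pi)-1)+\pi$. For $j\notin S$,
$$\log\frac{q_j}{\pi_{j,l_j}}=l_j\log2+\frac{\lambda_{k+i(j)}^2}2+\log\frac{(k+i(j))q_j}m.$$
For $j\in S$, the same logarithm equals $\log2+\log(kq_j/m)$. Since $q_j\le|v_j|$ and $i(j)|v_j|\le\|v_{S^c}\|_1$,
$$k\sum_jq_j^2+\sum_{j\notin S}i(j)q_j^2\le T^2.$$
Using $\log u-1\le u/e^2$, we obtain
$$\mathrm{KL}(Q\|\Pi)\le\|v\|_1\log2+\sum_{j\notin S}\frac{\lambda_{k+i(j)}^2}{2l_j}|v_j|+\frac{T^2}{e^2m}+(4+\log2)m.$$
The last two terms sum to at most $1.6T+5$. Also, for $\lambda\ge0$ and $l=\lfloor\lambda\rfloor+1$,
$$l/2+\lambda^2/(2l)\le\lambda+1/2.\tag{5}$$
Now use (4), $\|v_S\|_1\le s\sqrt k$ and $1/2+\log2+1.6<3$. The right-hand side of (3) is at most
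$$\mu^2s^2/2+sN(h)+3s\sqrt k+5+t+a.\tag{6}$$

**Step 4: the truncation.** We have $l_j\le w_1\le B$ and $\sum_jl_j|h_j|\le|h|_w\le B$. Hence $\mathbb E_Q\|U\|_2^2\le s^2+sB\le2B^2$. Writing $\mathbf e_j$ for the basis vectors, it follows that $\mathbb E_Q\|U\pm l_j\mathbf e_j\|_2^2\le6B^2=\gamma\bar B^2$.

A Poisson variable $X$ of mean $q$ satisfies $\mathbb E[X\varphi(X)]=q\,\mathbb E\varphi(X+1)$. So the left-hand side of (3) equals
$$\sum_j|G_j||v_j|\;Q\big(\|U+\operatorname{sign}(v_j)l_j\mathbf e_j\|_2\le\bar B\big).$$
By Markov's inequality, this is at least $(1-\gamma)s\langle G,h\rangle$. Compare with (6) and divide by $s$. ∎

## Appendix C: Proof of Theorem 3

Take $\gamma=\epsilon$ in Theorem 2. Assumption 5 gives $\Theta^3\bar B/\sqrt n\le\epsilon/2$. By Lemma 1, $G=g/(\sigma\sqrt{1+\epsilon})$ satisfies the hypothesis of Theorem 2 with
$$W=\frac{V/\sigma^2+\epsilon I}{1+\epsilon},\qquad\mu=\frac\nu\sigma,\qquad a=0.$$
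Choose $t=\log(2/\delta)$ and $s=\sqrt{2(t+5)}/\mu\le B$. Note that $\sqrt{1+\epsilon}/(1-\epsilon)\le1+2\epsilon$. With probability at least $1-\delta/2$,
$$|\langle g,h\rangle|\le(1+2\epsilon)\sigma\,(N(h)+\Delta_2)\qquad\text{for all }h\in\mathcal H.$$
For a general $h\neq0$, divide by $\max(\|h\|_2,|h|_w/B)$, which is at most $\|h\|_2+N(h)/B$ by Lemma 2. As $\Delta_2/B\le\epsilon/4$, we get
$$|\langle g,h\rangle|\le(1+\tfrac52\epsilon)\sigma N(h)+(1+2\epsilon)\sigma\Delta_2\|h\|_2.$$
By convexity and Lemma 2,
$$\epsilon^{-1}\{\Omega(\beta+h)-\Omega(\beta+(1-\epsilon)h)\}\ge\Omega(\beta+h)-\Omega(\beta)\ge N(h)-\Delta_1\|h\|_2.$$
Multiply by $\eta\in[(1+3\epsilon)\sigma,(1+5\epsilon)\sigma]$ and combine the last two displays. ∎

## Appendix D: Proof of Theorem 4

Let $T=27M\log(1/\rho)$ and $\tau=rT$. Let $\tilde b(t)$ be the value of $b$ at the projection of $t$ onto $[-\tau,\tau]$. Then $\tilde b$ is $\ell_\tau$-Lipschitz, and
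$$0\le\tilde b\le2L\tau,\qquad 0\le b(t)-\tilde b(t)\le2L(|t|-\tau)_+.$$

**Step 1: the clipping error.** Fix $\xi\in\{-1,0,1\}^n$ with $m$ non-zero entries. The vector $G=\sum_i\xi_ix_i/(3BM)$ satisfies $\mathbb Ee^{\langle G,u\rangle}\le2^m$ for $\|u\|_2\le3B$. Apply Theorem 2 with $\gamma=2/3$, $W=0$, $\mu=0$, $a=m\log2$, $s=B$ and
$$t=\log(4/\delta)+2n\rho^2+2m\log(1/\rho).$$
Summed over $\xi$, the failure probabilities are at most $(\delta/4)e^{-2n\rho^2}(1+2\rho^2)^n\le\delta/4$.

Recall that $n\rho^2=\Delta^2$ and $\rho\le1/2$. Outside the failure event, for all $\xi$ and all $h\in\mathcal H$,
$$\sum_i\xi_i\langle x_i,h\rangle\le9M(2B^2+t+m\log2+5)\le CMB^2+mT.$$
Maximizing over $\xi$ gives $\sum_i(|\langle x_i,h\rangle|-T)_+\le CMB^2$. In expectation, $\mathbb E(|\langle x,h\rangle|-T)_+\le2Me^{-T/M}\le2M\rho^2$. So replacing $b$ by $\tilde b$ changes $D_n-D$ on $r\mathcal H$ by at most $CLMr\rho^2/\epsilon^2$.

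**Step 2: the mean of the clipped process.** We have $K\tau\le54\Theta\sigma M\rho\log(1/\rho)$ and $LM\le\Theta\sigma$. Also $(\rho\log(1/\rho))^{3/4}\le C\rho^{2/3}$. By Lemma 3, there is a universal $C_1\ge4$ such that, for all unit $u$,
$$\mathbb E\ell_\tau^2\langle x,u\rangle^2\le\omega^2/2,\qquad\text{where }\omega=C_1\Theta\sigma\rho^{1/3}.$$
Let $\zeta=n^{-1/2}\sum_i\varepsilon_i\ell_{\tau,i}x_i$. Since $w_1/\sqrt n\le\rho$, Lemma 1 with $\Lambda=2L$ gives
$$\log\mathbb Ee^{l\zeta_j/\omega}\le l^2(1/4+8/C_1^3)\le l^2/2\qquad\text{for }|l|\le w_1.$$
Therefore the variable
$$Y=\sum_{l=1}^{\lfloor w_1\rfloor}2^{-l}e^{-l^2/2}\,\frac1p\sum_{j=1}^pe^{l|\zeta_j|/\omega}$$
has mean at most 2. For a given $j$, keep only $l=\lfloor\lambda_j\rfloor+1$ and the $j$ largest coordinates. As $j/p=e^{-\lambda_j^2/2}$, inequality (5) yields
$$|\zeta|_{(j)}/\omega\le\lambda_j+\tfrac12+\log2+Y\le w_j(1+Y/3).$$
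Hence $\mathbb E\sup_{h\in\mathcal H}|\langle\zeta,h\rangle|\le2\omega B$. By symmetrization and contraction, $Z=\sup_{h\in\mathcal H}|(P_n-P)\tilde b(r\langle x,h\rangle)|$ satisfies
$$\mathbb EZ\le8r\omega B/\sqrt n=32r\omega\rho/\epsilon.$$

**Step 3: concentration.** Apply Talagrand's inequality with $v=r\omega$, $A=2L\tau$ and $t=\log(4/\delta)\le n\rho^2$. With probability at least $1-\delta/4$,
$$Z\le Cr\big(\omega\rho/\epsilon+LM\rho^2\log(1/\rho)\big).$$
Add the error of Step 1. Since $\rho\le\epsilon^2$, each term is at most $C\Theta\sigma r\rho^{4/3}/\epsilon$. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Here $r=(1+7\epsilon)\sigma\rho/\kappa$, so $r\le r_0$ and $r\le2\Theta\sigma\rho/K$. We work on the events of Theorems 3 and 4. For $C_0$ large enough,
$$\sup_{r\mathcal H}|D_n-D|\le\epsilon^2\sigma r\rho/2.\tag{7}$$
Suppose that $\hat\beta-\beta^*\notin r\mathcal H$. The segment from $\beta^*$ to $\hat\beta$ then contains a point $\beta^*+rh$ with $\max(\|h\|_2,|h|_w/B)=1$. On this segment $F$ is convex and minimal at $\hat\beta$, so $F(\beta^*+rh)\le F(\beta^*+(1-\epsilon)rh)$. Theorem 3 gives
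$$D_n(rh)-D_n((1-\epsilon)rh)\le\frac{\epsilon r\sigma}{\sqrt n}\Big((1+5\epsilon)\Delta-\frac\epsilon2N(h)\Big).\tag{8}$$

*Case 1: $|h|_w=B$.* By Lemma 2, $\epsilon N(h)/2\ge\epsilon(B-\Delta)/2\ge1.95\Delta$. The right-hand side of (8) is thus negative. The left-hand side is non-negative, because $D_n$ is convex and minimal at zero. This is a contradiction.

*Case 2: $\|h\|_2=1$.* Then $h$ lies in the cone of Assumption 4, and
$$D(rh)-D((1-\epsilon)rh)=\int_{1-\epsilon}^1\langle\nabla\mathcal L(\beta^*+srh),rh\rangle\,ds\ge\epsilon(1-\epsilon/2)\kappa r^2.$$
Combine this with (7) and (8), and divide by $\epsilon r\sigma\rho$:
$$(1-\epsilon/2)(1+7\epsilon)-\epsilon\le1+5\epsilon.$$
This is false for $0<\epsilon<1/7$. Hence $\hat\beta-\beta^*\in r\mathcal H$. ∎

**Proof of Corollary 1.** There is a constant $c>0$ such that, for large $n$, Theorem 1 applies to the same estimator for all $\delta\ge e^{-cn}$. Integrating quantiles gives
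$$\mathbb E\|\hat\beta-\beta^*\|_2^2\le\int_0^1r(\delta)^2d\delta+e^{-cn}\operatorname{diam}(\mathcal C)^2.$$
The claim follows because $\int_0^1\log(1/\delta)\,d\delta=1$, $\nu/\sigma$ is bounded and $\log(p/k)\to\infty$. ∎

## Appendix F: Proofs of Corollary 2 and Theorem 5

**Proof of Corollary 2.** Assumption 2 gives $V\preceq2L^2M^2I$. So Theorem 1 applies to $\tilde\beta$, with $\epsilon=1/10$ and with $\sqrt2LM$ in place of $\sigma$ and $\nu$. With probability at least $1-\delta/3$, $h=\tilde\beta-\beta^*$ has norm $o(1)$. We condition on such a first half of the sample.

Let $\tilde\psi=\partial f(\langle x,\tilde\beta\rangle;y)$. Then $|\tilde\psi-\psi|\le\ell_\tau+2L\mathbf 1\{|\langle x,h\rangle|>\tau\}$. Choose $\tau\to0$ with $\|h\|_2/\tau\to0$. Lemma 3 and Assumption 2 give $\max_j\mathbb E(\tilde\psi-\psi)^2x_j^2\to0$. Hence $\max_j|\mathbb E\tilde\psi^2x_j^2-V_{jj}|\le\epsilon\sigma^2/4$ for large $n$.

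Let $s_\pm=(1\pm\epsilon/2)\sigma$. We have $(u-T)_+\le u^2/(4T)$ and $\mathbb E\tilde\psi^4x_j^4\le24(LM)^4$. So the truncation in $Q(s_\pm)$ lowers each mean by at most $\epsilon s_\pm^2/5\le\epsilon\sigma^2/4$. By Hoeffding's inequality, all $2p$ truncated averages lie within $\epsilon\sigma^2/4$ of their means, except with probability $4pe^{-cn}$ for a constant $c>0$. This is at most $\delta/3$ for large $n$.

It follows that $|Q(s_\pm)-\sigma^2|\le3\epsilon\sigma^2/4$, so $Q(s_-)>s_-^2$ and $Q(s_+)\le s_+^2$. As $Q$ is non-increasing, $\hat\sigma\in[s_-,s_+]$. Thus $(1+4\epsilon)\hat\sigma$ lies in the interval of Theorem 1. That theorem is uniform in $\eta$, and we apply it at level $\delta/3$. ∎

**Proof of Theorem 5.** Assumptions 3 and 4 give $\kappa I\preceq H\preceq KI$. Divide $\delta$ by a constant, and work on the events used for Corollary 2. We add the event of Theorem 4 with $(\sqrt\Theta\,r,\Theta^{3/2})$ in place of $(r,\Theta)$. Then $\hat h=\hat\beta-\beta^*$ lies in $r\mathcal H$, and
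$$D_n(h)=\tfrac12h^THh+o(\rho^2)\qquad\text{uniformly on }\sqrt\Theta\,r\mathcal H.\tag{9}$$

Write $\hat h=c\beta^*+h'$ with $h'^TH\beta^*=0$. By $H$-orthogonality, $\|c\beta^*\|_2\le\sqrt{K/\kappa}\,r$. Since $N(\beta^*)=0$, Lemma 2 gives $c\beta^*\in\sqrt\Theta\,r\mathcal H$. By convexity, $\hat h-\epsilon h'=(1-\epsilon)\hat h+\epsilon c\beta^*$ lies in the same set.

Now use $F(\hat\beta)\le F(\hat\beta-\epsilon h')$, together with (9) and Theorem 3 for $\beta=(1+c)\beta^*$ and $h=h'$:
$$\epsilon(1-\epsilon/2)\,h'^THh'\le\epsilon(1+5\epsilon)\sigma\rho\|h'\|_2+o(\rho^2).$$
Therefore $\|h'\|_2\le(1+6\epsilon+o(1))\mathcal R/\kappa_\perp$. The angle between $\hat\beta$ and $\beta^*$ tends to zero, its sine is at most $\|h'\|_2/\|\hat\beta\|_2$, and $\|\hat\beta\|_2/\|\beta^*\|_2\to1$. The claim follows. ∎

## Appendix G: Proofs of Theorems 6 and 7

The next lemma uses the classical block prior, as in Su and Candès (2016). It is followed by a change of measure of the kind used for the sphere-packing bound in channel coding.

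**Lemma 4.** Consider the asymptotics of Section 4.3 and fix $\gamma\in(0,1/5)$. Let $P_\theta$ be mutually absolutely continuous laws, indexed by $\theta$ in a centered ball of fixed radius in $\mathbb R^{p-1}$. Suppose that, for constants $J,J'>0$,
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac J2\|\theta-\theta'\|_2^2,\qquad \operatorname{Var}_\theta\log\frac{dP_\theta}{dP_{\theta'}}\le J'\|\theta-\theta'\|_2^2.$$
Then there is $t=(1-\gamma+o(1))\mathcal R_0/\sqrt J$ with the following property. For large $n$ and every statistic $\hat v$ with $\|\hat v\|_2\le1$, some $(k-1)$-sparse unit vector $u$ satisfies
$$P_{tu}^n\big(|\langle\hat v,u\rangle|\le3\gamma\big)>\delta.$$

**Proof.** Let $I=nJ\|\theta-\theta'\|_2^2/2$. Chebyshev's inequality for the log-likelihood ratio gives, for every event $E$ and $s>0$,
$$P_\theta^n(E)\le e^{I+s}P_{\theta'}^n(E)+\frac{2J'I}{Js^2}.\tag{10}$$

*Step 1: the complexity term.* Let $k'=k-1$, and take $k'$ disjoint blocks of $m=\lfloor(p-1)/k'\rfloor$ coordinates. Draw $j_a$ uniformly from block $a$, independently over $a$. Set
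$$u=\frac1{\sqrt{k'}}\sum_a\mathbf e_{j_a},\qquad t_0=(1-\gamma)\sqrt{\frac{2k'\log m}{nJ}}.$$
The set $\hat T=\{j:|\hat v_j|>\gamma/\sqrt{k'}\}$ has at most $k'/\gamma^2$ elements. Let $\hat T_a$ be its intersection with block $a$ if that intersection has at most $\gamma^{-4}$ elements, and the empty set otherwise. At most $\gamma^2k'$ blocks are discarded in this way.

Apply (10) to the event $\{j_a\in\hat T_a\}$, with $\theta=t_0u$, with $\theta'$ equal to $\theta$ except that block $a$ is set to zero, and with $s=\gamma\log m$. Here $I=(1-\gamma)^2\log m$, and $\theta'$ does not depend on $j_a$. Averaged over $j_a$, the probability of the event is therefore at most
$$\gamma^{-4}m^{-\gamma+\gamma^2}+O(1/\log m)=o(1).$$
So for some value of $u$, the expected number of blocks with $j_a\in\hat T_a$ is $o(k')$.

For this $u$, with probability $1-o(1)$, $\hat T$ meets the support of $u$ in at most $2\gamma^2k'$ points. In that case $|\langle\hat v,u\rangle|\le\gamma+\sqrt2\gamma$. Thus $E=\{|\langle\hat v,u\rangle|\le3\gamma\}$ satisfies $P_{t_0u}^n(E)=1-o(1)$, uniformly in $\hat v$.

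*Step 2: the confidence term.* Let $d=\log(1/\delta)$ and $t_1=t_0+(1-\gamma)\sqrt{2d/(nJ)}$. Apply (10) with $\theta=t_0u$, $\theta'=t_1u$ and $s=\gamma d$. For large $n$,
$$P_{t_1u}^n(E)\ge\delta^{1-\gamma+\gamma^2}\Big(\frac34-\frac{2J'}{J\gamma^2d}\Big).$$
This exceeds $\delta$ once $d$ is larger than a constant $d_0$, and we then take $t=t_1$. If $d\le d_0$ we take $t=t_0$, which is $(1-o(1))t_1$. ∎

We use the lemma as follows. Suppose that the last $p-1$ coordinates of the target equal $au$. Let $\hat v$ be the normalized vector of the last $p-1$ coordinates of the estimator, or zero if they vanish. On the event $E$, the estimation error is at least $|a|\sqrt{1-9\gamma^2}$.

**Proof of Theorem 6.**

*Step 1: the family.* Let $P_0$ be the law in Definition 1, now with $z\sim\mathcal N(0,c^2I_{p-1})$. Write $x=(x_1,z)$ and $\beta^0=(\beta_1^0,0)$. Let $\varphi$ be the projection onto $[-\gamma/L,\gamma/L]$, and define
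$$dP_\theta=p_\theta\,dP_0,\qquad p_\theta=1-\psi_0\,\varphi(\langle z,\theta\rangle)\in[1-\gamma,1+\gamma].$$
Since $\varphi$ is odd, $P_\theta$ is a probability measure. We write $\mathcal L_\theta$ for its theoretical loss.

Since $\varphi$ is 1-Lipschitz, $\mathbb E_0(p_\theta-p_{\theta'})^2\le\sigma^2\|\theta-\theta'\|_2^2$. On $[1-\gamma,1+\gamma]$, both $(t\log t)''$ and $(\log t)'$ are at most $1/(1-\gamma)$. So Lemma 4 applies with $J=\sigma^2/(1-\gamma)$ and $J'=2\sigma^2$.

*Step 2: regularity under $P_0$.* The $z$-parts of any two vectors lie in a plane. By rotation invariance, the restriction of $\mathcal L_0$ to any line is therefore a restriction of the three-dimensional loss. So there is $r_0$, independent of $p$, such that all second derivatives of $\mathcal L_0$ in unit directions lie in $[(1-\gamma)\kappa,2\kappa]$ within distance $2r_0$ of $\beta^0$.

Let $b_0$ be the remainder $b$ taken at $\beta^0$. As $t\downarrow0$, the non-negative variable $b_0(tz_1)/t$ decreases and its mean tends to zero. So it tends to zero almost surely. Since $z_1$ is independent of $(x_1,y)$ and takes both signs, $f(\cdot;y)$ is almost surely differentiable at $\beta_1^0x_1$.

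*Step 3: the minimizer.* Let $\theta=tu$ with $\|u\|_2=1$. Under $P_\theta$, the component of $z$ orthogonal to $u$ is centered and independent of $(x_1,\langle z,u\rangle,y)$. By Jensen's inequality, it suffices to minimize $\mathcal L_\theta$ over the vectors $\beta^0+t(v_1,v_2u)$ with $v\in\mathbb R^2$. By Step 2 and dominated convergence, as $t\to0$,
$$\frac{\mathcal L_\theta(\beta^0+t(v_1,v_2u))-\mathcal L_\theta(\beta^0)}{t^2}\to\frac\kappa2\|v\|_2^2-\mathbb E_0\big[\psi_0^2\langle z,u\rangle(v_1x_1+v_2\langle z,u\rangle)\big]=\frac\kappa2\|v\|_2^2-\sigma^2v_2.$$
These functions of $v$ are convex and do not depend on $p$ or $u$. Their limit is strongly convex, so they have minimizers for small $t$, and these converge to $(0,\sigma^2/\kappa)$. Hence $\mathcal L_\theta$ has a minimizer
$$\beta^*=(\beta_1^0+o(t),\,au),\qquad a=(1+o(1))\,t\sigma^2/\kappa.$$
It is $k$-sparse when $u$ is $(k-1)$-sparse.

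*Step 4: the assumptions.* Choose $M$, independent of $p$, so that the exponential moments in Assumption 2 are at most $3/2$ under $P_0$. They are then at most 2 under $P_\theta$.

Define $\psi$ and $b$ at $\beta^*$. The variables $b(\langle x,h\rangle)$ and $(\partial f(\langle x,\beta^*+h\rangle;y)-\psi)\langle x,h\rangle$ are non-negative. Their means under $P_\theta$ are thus within factors $1\pm\gamma$ of their means under $P_0$. By Step 2, for small $t$ and $\|h\|_2\le r_0$, the first mean is at most $(1+\gamma)\kappa\|h\|_2^2$ and the second is at least $(1-\gamma)^2\kappa\|h\|_2^2$.

The first bound and the minimality of $\beta^*$ force $\mathbb E_\theta\psi x=0$. Assumptions 3 and 4 follow, with $K=\max(4\kappa,2LM/r_0)$.

Finally, $\psi\to\psi_0$ in $L^4(P_0)$ as $t\to0$, by the differentiability in Step 2. Since $\mathbb E_0\psi_0^2xx^T\preceq\sigma^2I$, we get $V\preceq(1+\gamma)(\sigma^2+o(1))I$.

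*Step 5: conclusion.* By Lemma 4, for some $u$ and with probability greater than $\delta$, the error is at least
$$(1+o(1))(1-\gamma)^{3/2}\sqrt{1-9\gamma^2}\;\frac\sigma\kappa\mathcal R_0.$$
For large $n$ this exceeds $(1-5\gamma)\sigma\mathcal R_0/\kappa$. ∎

**Proof of Theorem 7.** The Hessian of the logistic theoretical loss is $H(\beta)=\mathbb E[\varsigma'(\langle x,\beta\rangle)xx^T]$. It is Lipschitz in operator norm with a universal constant, because $\varsigma''$ is bounded. For $\|\beta\|_2=R$, it has the eigenvalue $\mathcal I(R)$ on $\beta^\perp$ and the eigenvalue $\mathbb E[Z^2\varsigma'(RZ)]>0$ along $\beta$. The latter is at most $\mathcal I(R)$, since $\varsigma'(RZ)$ decreases in $|Z|$.

The model is well specified, so $V=H(\beta^*)$. We are therefore in the sparse regime, uniformly over $\beta^*$, with $\sigma^2=\nu^2=\kappa_\perp=\mathcal I(R)$. Theorem 5 gives the upper bound for every $\epsilon$.

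For the lower bound, let $P_\theta$ be the logistic model with parameter $\beta_\theta=(\sqrt{R^2-\|\theta\|_2^2},\,\theta)$. The Kullback–Leibler divergence is the excess logistic loss, whose Hessian is at most $\mathcal I(\|\beta\|_2)I$. The log-likelihood ratio is bounded in absolute value by $|\langle x,\beta_\theta-\beta_{\theta'}\rangle|$. On a small enough fixed ball, Lemma 4 thus applies with $J=(1+\gamma)\mathcal I(R)$ and $J'=2$.

The last $p-1$ coordinates of $\beta_{tu}/R$ equal $(t/R)u$. Hence $r^*\ge(1-5\gamma)\mathcal R_0/(R\sqrt{\mathcal I(R)})$ for large $n$. Letting $\gamma$ and $\epsilon$ tend to zero completes the proof. ∎
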